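# An exact criterion on nonincreasing step-sizes for weak convergence of the projected subgradient-proximal algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected subgradient-proximal algorithm of Gebrie and Wangkeeree uses a vanishing subgradient step and a Landweber step whose choice requires an operator norm. We ask whether this requirement can be removed by letting the Landweber step vanish too. Suppose that both step sequences are nonincreasing and nonsummable, and keep the standard assumptions on the bifunctions and the other parameters. We prove that the algorithm converges weakly on every solvable problem if and only if the two sequences do not *take turns*, in a sense defined through their partial sums. Sufficiency needs no monotonicity. The criterion is asymmetric because of nonsmoothness: some step-sizes work for every convex objective with Lipschitz gradient, fail for a weighted $\ell_1$ objective, and work for all problems once the two sequences are interchanged.

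**Keywords:** nonexpansive mappings; split equilibrium problem; diagonal subgradient method; diminishing step-sizes; weak convergence

## 1 Introduction

The projected subgradient method in Hilbert spaces was analysed by Alber, Iusem and Solodov [1]. Santos and Scheimberg [2] gave a version for equilibrium problems, Anh and Muu [3] combined it with a nonexpansive mapping, and Hieu [4] treated split equilibrium problems. In 2018, Gebrie and Wangkeeree [5] applied it to the following problem.

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces. Let $A:H_1\to H_2$ be bounded and linear, let $T:C\to C$ and $V:D\to D$ be nonexpansive, and let $f$ and $g$ be real bifunctions on $C$ and $D$. Write $\mathrm{SEP}(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. The problem is to

$$\text{find } x\in S_1:=\operatorname{Fix}T\cap \mathrm{SEP}(f,C)\quad\text{with}\quad Ax\in S_2:=\operatorname{Fix}V\cap\mathrm{SEP}(g,D).\tag{1}$$

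Its solution set $S$ is assumed nonempty throughout.

The first algorithm of [5] treats $f$ with a vanishing step $a_k$, and the constraint $Ax\in S_2$ with a step $\mu_k$ in a compact subinterval of $(0,1/\|A\|^2)$. To avoid estimating $\|A\|$, the authors introduce a second, adaptive algorithm. A simpler remedy would be to treat $\mu_k$ like $a_k$ and require only $\mu_k\to0$ and $\sum\mu_k=\infty$. *For which pairs of step sequences does the algorithm then converge?*

Convergence here must mean weak convergence. Strong convergence is asserted in [5, Theorem 3.4], but the proof deduces it from the convergence of $\|x^k-p\|$ for a weak cluster point $p$, which is invalid in infinite dimensions. The assertion itself fails, since the algorithm includes the Krasnoselskii iteration and hence the counterexample of Genel and Lindenstrauss [6]. Even weak convergence needs a proof, because the argument of [5] places only one weak cluster point in $S$.

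In this paper we answer the question for all nonincreasing step-sizes (Theorem 3.7). We also obtain weak convergence in the original parameter range. As an illustration, $a_k=1/(k+1)$ may be paired with every nonincreasing nonsummable $\mu_k\to0$, whereas $a_k=1/((k+2)\log(k+2))$ may not.

For projection methods in finite dimensions, nonsummable weights suffice by a theorem of Aharoni and Censor [7]. The work closest to our sufficiency proof concerns unrestricted products in Hilbert spaces. From Dye and Reich [8] and Borodin and Kopecká [9] we take the idea of passing from one weak cluster point to another that is farther from the solution set. Our counterexample uses Hundal's curve [10] and the device of prescribing an orbit and then extending the mapping [6]; see [11] for a recent construction of this kind. The iterates in [6, 10, 11] still converge weakly. Here weak convergence is destroyed by iterates that slide along the kinks of the objective.

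Section 2 contains the assumptions and the criterion. Section 3 proves sufficiency and necessity, and Section 4 applies the criterion to concrete step-sizes.

## 2 Preliminary

We use the assumptions of [5].

**Condition A.** For $u,v,w\in D$ we have $g(u,u)=0$, $g(u,v)+g(v,u)\le0$ and $\limsup_{t\downarrow0}g(tw+(1-t)u,v)\le g(u,v)$. Each $g(u,\cdot)$ is convex and lower semicontinuous.

**Condition B.**

- (B1) $f(x,x)=0$ on $C$.
- (B2) $f(y,x)\le0$ for $x\in\mathrm{SEP}(f,C)$ and $y\in C$.
- (B3) Equality in (B2) implies $y\in\mathrm{SEP}(f,C)$.
- (B4) $f$ is jointly weakly sequentially continuous.
- (B5) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- (B6) If $\{x^k\}\subset C$ is bounded, $\epsilon_k\to0$ and $w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k)$, then $\{w^k\}$ is bounded.

Here $w\in\partial_\epsilon f(x,\cdot)(x)$ means that $\langle w,y-x\rangle\le f(x,y)+\epsilon$ for all $y\in C$.

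The resolvent $T_r^gu$ is the unique $w\in D$ with $rg(w,v)+\langle v-w,w-u\rangle\ge0$ for all $v\in D$. It is firmly nonexpansive, its fixed point set is $\mathrm{SEP}(g,D)$, and

$$\|T^g_ru-u\|\le2\|T^g_su-u\|\qquad(0<r\le s);\tag{2}$$

see [5, Lemmas 2.5–2.7]. We freely use the demiclosedness principle, Opial's lemma and Minty's theorem [12].

**Lemma 2.1** *If $U$ is firmly nonexpansive and $0\le\lambda\le1$, then for all $d,y,y'$,*
$$\|d-\lambda(Uy-Uy')\|^2\le\|d\|^2+\lambda\|y-y'-d\|^2.$$

*Proof* Put $\Delta=Uy-Uy'$. Since $\langle\Delta,y-y'\rangle\ge\|\Delta\|^2$, the left side is at most $\|d\|^2+\lambda(2\langle\Delta,y-y'-d\rangle-\|\Delta\|^2)$. Complete the square. □

**Lemma 2.2** *Let $z^k,p^k$ be vectors of a Hilbert space $H$ with $\|z^k\|=R$ and $p^k\perp z^k$. Suppose that $\nu_k\ge0$ and*
$$\langle p^k,z^l\rangle+\langle p^l,z^k\rangle\ge-\tfrac12\nu_k\|z^k-z^l\|^2\qquad(k<l).\tag{3}$$
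*Put $\xi^k=\nu_kz^k-p^k$. Then there is a firmly nonexpansive $U:H\to H$ with $U0=0$ and $U(z^k+\xi^k)=\xi^k$ for all $k$.*

*Proof* We have $\langle\xi^k,z^k\rangle\ge0$ and
$$\langle\xi^k-\xi^l,z^k-z^l\rangle=\tfrac12(\nu_k+\nu_l)\|z^k-z^l\|^2+\langle p^k,z^l\rangle+\langle p^l,z^k\rangle\ge0.$$
So $(0,0)$ and the pairs $(z^k,\xi^k)$ lie in the graph of a maximal monotone operator $B$. Take $U=I-(I+B)^{-1}$. □

For a sequence $c$ and a set $I$ of indices, write $c(I)=\sum_{k\in I}c_k$.

**Definition 2.1** An ordered pair $(a,\mu)$ of nonnegative sequences *takes turns* if there are integers $k_0^n\le k_1^n\le k_2^n\le\cdots$ for $n\ge1$, with $k_0^n\to\infty$, and numbers $m_i\in[0,\infty]$, such that the intervals $I_i^n=[k_{i-1}^n,k_i^n)$ satisfy the following as $n\to\infty$.

- (T1) For odd $i$, $a(I_i^n)\to m_i$ and $\mu(I_i^n)\to0$.
- (T2) For even $i$, $\mu(I_i^n)\to m_i$ and $a(I_i^n)\to0$.
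- (T3) Every tail of $\sum_{i\text{ odd}}m_i$ is infinite.
- (T4) $m_i=\infty$ for infinitely many even $i$.

## 3 Main result

### 3.1 Sufficiency of the criterion

**Algorithm 3.1**

Initialization: Choose $x^0\in C$ and parameters with $\rho_k\ge\rho>0$, $r_k\ge r>0$, $0<\underline\delta\le\delta_k\le\bar\delta<1$, $\beta_k,\epsilon_k,\mu_k\ge0$ and $\epsilon_k\to0$. Put $a_k=\beta_k/\rho_k$ and $\lambda_k=1-\delta_k$, and require
$$\sum a_k=\sum\mu_k=\infty,\qquad\sum(\beta_k^2+a_k\epsilon_k)<\infty,\qquad\limsup_k\mu_k\|A\|^2<1.$$

Step 1: Choose $w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k)$ and put $\alpha_k=\beta_k/\max\{\rho_k,\|w^k\|\}$.

Step 2: Put $y^k=P_C(x^k-\alpha_kw^k)$ and $t^k=\delta_kx^k+\lambda_kTy^k$.

Step 3: Put $u^k=T^g_{r_k}(At^k)$ and $x^{k+1}=P_C\big(t^k+\mu_kA^*(Vu^k-At^k)\big)$.

**Remark 3.1** This is [5, Algorithm 3.1] without the positive lower bound on $\mu_k$. We require $\epsilon_k\to0$ so that (B6) applies. If $\mu_k\to0$, no knowledge of $\|A\|$ is needed. In this subsection, (B4) is used only through weak upper semicontinuity in the first variable, and (B6) only for the selected $w^k$.

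Assume Conditions A and B. Put $S_2'=\{z\in\operatorname{Fix}T:Az\in S_2\}$, so that $S=S_1\cap S_2'$. Define
$$v^k=Vu^k-At^k,\qquad\Delta_k=\big(\|v^k\|^2+\|u^k-At^k\|^2\big)^{1/2},$$
$$F_k(z)=2\lambda_k\alpha_k\langle w^k,z-x^k\rangle,\qquad G_k(z)=2\mu_k\langle v^k,At^k-Az\rangle+\mu_k^2\|A\|^2\|v^k\|^2.$$
The first lemma extends the estimates of [5] to points that need not solve (1).

**Lemma 3.1**

(i) *For $z\in\operatorname{Fix}T$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+F_k(z)+G_k(z)+\beta_k^2-\delta_k\lambda_k\|Ty^k-x^k\|^2.$$

(ii) *If $z\in S_1$, then $F_k(z)\le-2\lambda_k\alpha_k|f(x^k,z)|+2a_k\epsilon_k$. If $z\in S_2'$, then $G_k(z)\le-c\mu_k\Delta_k^2$ for some $c>0$ and all large $k$.*

(iii) *The sequence $\|x^k-p\|$ converges for each $p\in S$. Moreover, $\sum a_k|f(x^k,p)|<\infty$, $\sum\mu_k\Delta_k^2<\infty$, and every weak cluster point of $\{x^k\}$ lies in $\operatorname{Fix}T$.*

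(iv) *There are infinite sets $\mathcal K_1,\mathcal K_2\subset\mathbb N$ with $a(\mathbb N\setminus\mathcal K_1)<\infty$ and $\mu(\mathbb N\setminus\mathcal K_2)<\infty$, such that weak cluster points of $\{x^k\}$ along $\mathcal K_1$ lie in $S_1$ and those along $\mathcal K_2$ lie in $S_2'$. Both $S_1$ and $S_2'$ are weakly sequentially closed.*

*Proof* (i) Nonexpansiveness of $P_C$ gives
$$\|y^k-z\|^2\le\|x^k-z\|^2+2\alpha_k\langle w^k,z-x^k\rangle+\beta_k^2,\qquad\|x^{k+1}-z\|^2\le\|t^k-z\|^2+G_k(z).$$
Combine these with $\|t^k-z\|^2\le\delta_k\|x^k-z\|^2+\lambda_k\|y^k-z\|^2-\delta_k\lambda_k\|Ty^k-x^k\|^2$.

(ii) The first bound follows from (B2) and $\alpha_k\le a_k$. If $Az\in S_2$, then $\|Vu^k-Az\|^2\le\|At^k-Az\|^2-\|u^k-At^k\|^2$. This says that $2\langle v^k,At^k-Az\rangle\le-\Delta_k^2$, which gives the second bound.

(iii) By (i) and (ii), $\|x^k-p\|^2$ is nonincreasing up to summable errors. Hence it converges, and the negative terms are summable. By (B6), $\{w^k\}$ is bounded, so $\alpha_k\ge c'a_k$ for some $c'>0$. This gives both series. Also $Ty^k-x^k\to0$ and $\|y^k-x^k\|\le\beta_k$. Thus $t^k-x^k\to0$ and $Tx^k-x^k\to0$, and demiclosedness applies.

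(iv) Fix $p\in S$. Choose positive $\vartheta_k\to0$ so slowly that both series in (iii) still converge after their terms are divided by $\vartheta_k$. Put
$$\mathcal K_1=\{k:|f(x^k,p)|\le\vartheta_k\},\qquad\mathcal K_2=\{k:\Delta_k^2\le\vartheta_k\}.$$
The complements have finite $a$-mass and $\mu$-mass respectively, so both sets are infinite.

By (B2) and (B3), $\mathrm{SEP}(f,C)=\{z\in C:f(z,p)\ge0\}$. Now (B4) gives both claims about $S_1$. The set $S_2'$ is closed and convex. Along $\mathcal K_2$ we have $u^k-Ax^k\to0$, $Vu^k-u^k\to0$ and, by (2), $T^g_rAt^k-At^k\to0$. Demiclosedness gives the remaining claim. □

**Theorem 3.2** *Under Conditions A and B, $\{x^k\}$ converges weakly to a point of $S$ in each of the following cases.*

(i) *The pair $(a,\mu)$ does not take turns.*

(ii) *The space $H_1$ is finite dimensional.*

(iii) *We have $C=H_1$, $f(x,y)=\psi(y)-\psi(x)$ with $\psi$ convex and $\nabla\psi$ Lipschitz, and $w^k=\nabla\psi(x^k)$; and no array as in Definition 2.1 has $m_i=\infty$ for infinitely many odd $i$.*

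*Proof* By Opial's lemma it suffices to show that every weak cluster point lies in $S$. Suppose that a subsequence satisfies $x^{k_{-2}^n}\rightharpoonup z_{-2}\notin S$.

Let $k_{-1}^n$ be the first index $\ge k_{-2}^n$ in $\mathcal K_1\cup\mathcal K_2$. After passing to a subsequence, it always lies in $\mathcal K_1$ or always lies in $\mathcal K_2$. For $i\ge0$, let $k_i^n$ be the first index $\ge k_{i-1}^n$ that lies in $\mathcal K_1$ if $i$ is even, and in $\mathcal K_2$ if $i$ is odd.

Then $I_i^n=[k_{i-1}^n,k_i^n)$ misses $\mathcal K_1$ for even $i$ and misses $\mathcal K_2$ for odd $i$, while $I^n_{-1}$ misses both. After a diagonal extraction, (T1) and (T2) hold and $x^{k_i^n}\rightharpoonup z_i$ for each $i$. For $i\ge0$ we have $z_i\in S_1$ when $i$ is even and $z_i\in S_2'$ when $i$ is odd.

Let $p\in S$ and let $z$ be any of the points $z_i$. Sum Lemma 3.1(i) over $I_j^n$ and use the convergence of $\|x^k-p\|$. This gives
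$$2\langle z_j-z_{j-1},z-p\rangle\ge-\limsup_n\sum_{k\in I_j^n}F_k(z)-\limsup_n\sum_{k\in I_j^n}G_k(z).\tag{4}$$
There is $M$, independent of $z$, with $|F_k(z)|\le Ma_k$ and $|G_k(z)|\le M\mu_k\Delta_k$. By Lemma 3.1(ii),(iii) and the Cauchy–Schwarz inequality we obtain two facts.

- (F) The first upper limit is at most $M\lim_na(I_j^n)$. It is at most $0$ if $z\in S_1$.
- (G) The second upper limit is at most $0$ if $z\in S_2'$ or $\lim_n\mu(I_j^n)<\infty$.

For $z=z_{j-1}$ both upper limits are nonpositive. (When $j=0$, either $z_{-1}\in S_2'$ or $I_0^n$ is empty.) Hence
$$\|z_j-p\|^2\ge\|z_{j-1}-p\|^2+\|z_j-z_{j-1}\|^2\qquad(j\ge-1,\ p\in S).$$
Since $\{z_j\}$ is bounded, $z_j-z_{j-1}\to0$. Every weak cluster point of $\{z_j\}$ therefore lies in $S_1\cap S_2'=S$. From now on let $p$ be such a point. Then
$$\|z_j-p\|\ge\|z_{-2}-p\|>0\qquad\text{for all }j.\tag{5}$$
This is impossible in finite dimensions, which proves (ii).

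Take $z=z_i$ with $i\ge1$ odd. Sum (4) over $i<j\le j'$, and let $j'\to\infty$ along a subsequence with $z_{j'}\rightharpoonup p$. We get
$$2\|z_i-p\|^2\le M\sum_{j>i,\ j\text{ odd}}m_j.$$
By (5) these tails do not tend to zero, so (T3) holds. If (T4) failed, the same summation with $z=z_i$ for a large even $i$ would give $\|z_i-p\|^2\le0$, contrary to (5). Thus $(a,\mu)$ takes turns, which proves (i).

In case (iii), $\|w^k\|^2\le2L|f(x^k,p)|$, where $L$ is the Lipschitz constant. So $\sum a_k\|w^k\|^2<\infty$. By Cauchy–Schwarz, the first upper limit in (4) is zero whenever $\lim_na(I_j^n)<\infty$. The summation with large odd $i$ then forces $m_j=\infty$ for infinitely many odd $j$, a contradiction. □

### 3.2 Necessity for nonincreasing step-sizes

In the lemmas below, $a$ and $\mu$ are as in Algorithm 3.1, are nonincreasing, and take turns. In particular, all their terms are positive. We often omit the superscript $n$. We first build a polygonal path, then lift it to a sphere, and finally find $T$ and $V$ that make the iterates follow it.

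**Lemma 3.3** *The array can be chosen with all $m_i>0$. For such an array the following hold as $n\to\infty$.*

(i) *$|I_1|\to\infty$ and $k_1/|I_1|^2\to0$.*

(ii) *Let $i\ge2$, and put $c=a$ for odd $i$ and $c=\mu$ for even $i$. For large $n$, $I_i$ splits into an initial interval $Q_i$ and a remainder $W_i$ with*
$$|Q_i|/|I_{i-1}|\to\infty,\qquad|Q_i|\,c_{k_{i-1}}\to0.$$
*Consequently $a(Q_i)+\mu(Q_i)\to0$, $c(W_i)\to m_i$ and $|I_{i-1}|/|I_i|\to0$.*

*Proof* Discard the intervals before the first odd one with $m_i>0$. Start a new group at each interval with $m_i>0$ whose parity differs from that of the preceding such interval. The groups are finite by (T3) and (T4). Merging each group gives the required array.

(i) We have $a(I_1)\le|I_1|a_{k_0}$. Also $ka_k^2\to0$, since $a_k^2$ is nonincreasing and summable. As $k_1=k_0+|I_1|$, both claims follow.

(ii) We have $|I_{i-1}|c_{k_{i-1}}\le c(I_{i-1})\to0$. Let $Q_i$ start at $k_{i-1}$ and have length $\lceil|I_{i-1}|/\sqrt{c(I_{i-1})}\rceil$. Both limits hold. Hence $c(Q_i)\to0$, and $m_i>0$ forces $Q_i\subset I_i$ for large $n$. □

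Let $E$ be a Hilbert space with orthonormal basis
$$\{e_m:m\ge0\}\cup\{b_j,h_j,h_j',q_j,o_j:j\ge1\}.$$
A *lap* is a finite polygonal path in $E$ from $0$ to $0$ whose edges are grouped into consecutive *turns* numbered $2,3,\dots$. A turn consists of finitely many *free* edges, possibly none, followed by one *working* edge. A working edge may degenerate to a point, and is called odd or even according to its turn. The *vector* of an edge is its end minus its start.

**Lemma 3.4** *Let $\Theta>0$, let $J$ be an infinite set of positive even integers, and let $\tau_i>0$ ($i$ odd) satisfy $\sum\tau_i=\infty$. There is a uniformly bounded sequence of laps with the following properties, where $v$ is the vector of the edge in question.*

(a) *Each lap has a vertex $y$ with $\langle y,e_0\rangle=\Theta$. It ends with a free edge, called closing, followed by a degenerate working edge. The vector of the closing edge is orthogonal to all later laps.*

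(b) *For every other free edge, $\langle v,y\rangle\ge0$ for all $y$ in the same or a later lap.*

(c) *The working edge of an even turn $i$ is degenerate unless $i\in J$. It satisfies $\langle v,y\rangle\ge0$ for all $y$ on even working edges of the same or a later lap.*

(d) *All points of the working edge of an odd turn $i$ are orthogonal to every $b_j$. For some $j$, it satisfies $\|v\|\le2^{-j}\tau_i$ and $\langle v+\|v\|b_j,y\rangle\ge0$ for all $y$ in all laps.*

*Proof* By rescaling the $\tau_i$ and dilating, it suffices to obtain one value of $\Theta$ that does not depend on the $\tau_i$.

*Step 1: a skeleton.* Consider Hundal's curve
$$\gamma(m+s)=\cos(\pi s/2)\,e_m+\sin(\pi s/2)\,e_{m+1}\qquad(0\le s\le1).$$
The function $s\mapsto\langle\gamma(s),\gamma(t)\rangle$ is nonnegative and nondecreasing on $[0,t]$. Cut each $[m,m+1]$ into $2^{m+1}$ equal parts, obtaining $0=s_0<s_1<\cdots$. The angles $\omega_j=\pi(s_j-s_{j-1})/2$ are square summable. Put $\gamma_j=\big(\prod_{m>j}\cos^2\omega_m\big)\gamma(s_j)$. Then $\|\gamma_j\|\le1$, $\Theta:=\langle\gamma_0,e_0\rangle>0$, and
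$$\kappa_j:=\langle\gamma_j-\gamma_{j-1},\gamma_{j-1}\rangle\in(0,1),\qquad\langle\gamma_j-\gamma_{j-1},\gamma_m\rangle\ge0\quad(m\ge j).\tag{6}$$
Choose positive integers $j_\ell$ such that $j_{\ell+1}\ge j_\ell+2$ and $\gamma_m\perp\gamma_{j_\ell}$ for $m\ge j_{\ell+1}-1$.

*Step 2: the laps.* Let $h\in\{h_j,h_j'\}$. A *run* with data $(d,h,\Lambda,N)$ repeats the following cycle $N$ times. Starting at an odd turn, advance by $(\Lambda/N)h$ along successive odd working edges, each as long as the bound $2^{-j}\tau_i$ and the remaining distance permit. Then, at the next turn in $J$, use a working edge with vector $(d-\Lambda h)/N$. All other working edges are degenerate. A run takes finitely many turns and has total displacement $d$.

Define *stages* $j=1,2,\dots$ recursively. They are consecutive runs, the first starting at turn 3. For $\eta_j>0$, let $c_j$ be $4\eta_j$ times the number of even turns in the stages before $j$. Choose $\eta_j$ so small that $\eta_j,c_j\le2^{-j}$ and $c_j^2\le\kappa_{j+1}/2$. Put
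$$\Lambda_j=3/\eta_j,\qquad d_j=\gamma_j-\gamma_{j-1}-c_{j-1}q_{j-1},$$
with $c_0=0$ and $q_0=0$. Stage $j$ is the run $(d_j,h_j,\Lambda_j,N_j)$, where $N_j$ is so large that $\Lambda_j^2/N_j\le\kappa_j/2$ and, if $j\ge2$, $\Lambda_j/N_j\le c_j$.

Put $\chi_j=b_j-h_j-h_j'$. Lap $\ell$ is built as follows.

1. Turn 2 is a degenerate edge at $0$. Turn 3 begins with a free edge from $0$ to $\gamma_0+o_\ell$.
2. Stages $1,\dots,j_\ell$ follow. Immediately before and immediately after every even working edge of a stage $j<j_\ell$, insert free edges with the respective vectors
$$\sum_{j<m\le j_\ell}\eta_m(2q_m+\chi_m)\qquad\text{and}\qquad\sum_{j<m\le j_\ell}\eta_m(2q_m-\chi_m).$$
Both count as part of stage $j$, although the second belongs to the next turn.
3. The path is now at $\gamma_{j_\ell}+c_{j_\ell}q_{j_\ell}+o_\ell$. With $j'=j_{\ell+1}$, perform the *exit* run $(d',h'_{j'},\Lambda_{j'},N')$, where $d'=3o_\ell-\gamma_{j_\ell}-c_{j_\ell}q_{j_\ell}$ and $N'\ge\Lambda_{j'}^2$.
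4. The last turn is a free edge from $4o_\ell$ to $0$, followed by a degenerate working edge.

Thus, for $j\le j_\ell$, the $q_j$-coordinate grows to $c_j$ before stage $j$, stays there during stage $j$, and is removed by the next run. The laps are uniformly bounded, and (a) holds.

*Step 3: properties (b) and (d).* The vector $\gamma_0+o_\ell$ satisfies (b), because all $e$- and $o$-coordinates are nonnegative. Let $2\le m\le j_\ell$. The projection of a point of lap $\ell$, or of a later lap, onto $\operatorname{span}\{q_m,b_m,h_m,h_m'\}$ is

- a nonnegative combination of $2q_m+\chi_m$ and $2q_m-\chi_m$, before stage $m$;
- $c_mq_m+sh_m$ with $0\le s\le c_m$, during stage $m$;
- a nonnegative multiple of $q_m$, afterwards.

Since $\|\chi_m\|^2=3<4$, each of these has nonnegative inner product with $2q_m\pm\chi_m$. This proves (b).

On odd working edges the terms $\chi_m$ have cancelled, so all $b$-coordinates vanish. For $h\in\{h_j,h_j'\}$, the vector $h+b_j$ is orthogonal to every $\chi_m$, and runs displace the path by nonnegative multiples of $h$. This proves (d).

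*Step 4: property (c).* Let $y\ne0$ lie on an even working edge of a lap that contains stage $j$. We show that $\langle d_j-\Lambda_jh_j,y\rangle\ge0$.

- Before stage $j$, we have $\langle h_j,y\rangle=-\eta_j$ and $|\langle d_j,y\rangle|\le3$.
- During stage $j$, we have $\Lambda_j\langle h_j,y\rangle\le\kappa_j/2$ and $\langle d_j,y\rangle\ge\kappa_j-c_{j-1}^2\ge\kappa_j/2$.
- Afterwards, $y$ is orthogonal to $h_j$ and $q_{j-1}$, and its $e$-part is a nonnegative combination of the $\gamma_m$ with $m\ge j$. So (6) applies.

It remains to treat the vector $d'-\Lambda_{j'}h'_{j'}$ of the exit of lap $\ell$.

- If $y$ is in lap $\ell$, then $\langle d',y\rangle\ge3-2=1$ and $\Lambda_{j'}\langle h'_{j'},y\rangle\le1$.
- If $y$ is in a later lap, before stage $j'$, then $\langle d',y\rangle\ge-2$ and $\Lambda_{j'}\langle h'_{j'},y\rangle=-3$.
- In a later lap, from stage $j'$ on, $y$ is orthogonal to both $d'$ and $h'_{j'}$. □

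Now put $H=E\oplus L^2(\mathbb R)$ and
$$\psi(x)=\rho\sum_{j\ge1}2^{-j}|\langle x,b_j\rangle|.\tag{7}$$
This function is convex, $\rho$-Lipschitz and weakly sequentially continuous.

**Lemma 3.5** *Assume $\mu_0\le1$ and let $\Theta>0$. There is $R>0$ such that, for every $\varepsilon>0$, there are $z^k,p^k,\tilde p^k,\hat w^k\in H$, numbers $\nu_k\ge0$ and a set $\mathcal N\subset\mathbb N$ with the following properties.*

(i) *$\|z^k\|=R$, both $p^k$ and $\tilde p^k$ are orthogonal to $z^k$, and $\tilde p^k=0$ for $k\notin\mathcal N$. The sequence $\langle z^k,e_0\rangle$ takes each of the values $0$ and $\Theta$ infinitely often.*

(ii) *Inequality (3) holds for $\{p^k\}$ on $\mathbb N$ and for $\{\tilde p^k\}$ on $\mathcal N$.*

(iii) *For each $k$, either $\hat w^k=0$ or $\hat w^k\in\partial\psi(z^k)$.*

(iv) *Each of the following sums is at most $\varepsilon$:*
$$\sum\nu_k,\qquad\sum\big(\|p^k\|^2+\mu_k\|\tilde p^k\|^2\big),\qquad\sum a_k\psi(z^k),\qquad\mu(\mathbb N\setminus\mathcal N),$$
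$$\sum\big\|z^{k+1}-z^k-\lambda_k(p^k-a_k\hat w^k)-\mu_k\tilde p^k\big\|.$$

*Proof* Take the array of Lemma 3.3. Apply Lemma 3.4 with
$$J=\{i\text{ even}:m_i=\infty\},\qquad\tau_i=\tfrac14\rho(1-\bar\delta)\min\{m_i,1\}.$$
Let $R$ be twice the supremum of the norm on the laps.

*Step 1: lifting to the sphere.* Fix a smooth, even, nonnegative $\phi$ of $L^2$-norm one, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Put $\phi_s=\phi(\cdot-s)$. Then $\langle\phi_s,\phi_t\rangle$ is a nonnegative nonincreasing function of $|s-t|$ that vanishes for $|s-t|\ge1$. Define
$$Z(y,s)=y+(R^2-\|y\|^2)^{1/2}\phi_s.$$

Lift the laps to a curve as follows. Each lap begins with a *delay arc*, on which $y=0$ and $s$ increases by an amount of at least $1$, fixed in Step 3. Each edge, degenerate or not, is preceded by a *shift arc*, on which $y$ is fixed and $s$ increases by $1$. The edge itself is traversed with $s$ fixed. The resulting curve is injective.

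A nondegenerate edge with vector $v$ lifts to a circular arc that is shorter than a semicircle and has length at most $2\|v\|$. Parametrize every arc $\Gamma$ by arc length. The second derivatives are uniformly bounded, and $\langle\Gamma(\theta),\Gamma(\theta')\rangle$ is a nonincreasing function of $|\theta-\theta'|$. Hence
$$\langle\Gamma'(\theta),\Gamma(\theta')\rangle=-\langle\Gamma'(\theta'),\Gamma(\theta)\rangle\ge0\qquad(\theta\le\theta').\tag{8}$$

Call the lifts of nondegenerate even working edges *$V$-arcs*, and all other nondegenerate arcs *$T$-arcs*. On the lift of an odd working edge put $\Phi=\Gamma'+\|P_E\Gamma'\|b_j$, with $j$ from Lemma 3.4(d). On every other arc put $\Phi=\Gamma'$. Then $\|\Phi\|\le2$. Since $b_j$ is orthogonal to the arc in question, (8) also holds with $\Phi$ in place of $\Gamma'$.

*Step 2: two sign properties.*

- (C1) On a $T$-arc, $\langle\Phi(\theta),z\rangle\ge0$ for every later point $z$ of the curve.
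- (C2) On a $V$-arc, $\langle\Phi(\theta),z\rangle\ge0$ if $z$ lies on a delay arc, or on the lift of another even working edge of the same or a later lap.

For shift and delay arcs, (C1) follows from the monotonicity of $\langle\phi_s,\phi_t\rangle$. At a point $Z(y,s)$ of a lifted edge, $\Phi$ is a positive multiple of
$$\hat v-\frac{\langle v,y\rangle}{(R^2-\|y\|^2)^{1/2}}\,\phi_s,$$
where $\hat v=v+\|v\|b_j$ for odd working edges and $\hat v=v$ otherwise. For $z$ on the same arc, use (8).

If the edge of a $T$-arc is not closing, then $\langle v,y\rangle=\langle\hat v,y\rangle\ge0$. So $\langle\Phi,z\rangle$ does not decrease as $z$ runs through the next shift. After that shift $z\perp\phi_s$, and Lemma 3.4(b) or (d) applies. For a closing edge we have $\langle v,y\rangle\le0$, while points $z$ on later arcs satisfy $z\perp v$ and $\langle\phi_s,z\rangle\ge0$. This proves (C1).

In (C2) we have $z\perp\phi_s$. Either $P_Ez=0$ or Lemma 3.4(c) applies.

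*Step 3: the schedule.* Suppose the earlier laps occupy the times $[0,K)$. For the next lap we first fix $\varsigma>0$, smaller than the lengths of its arcs. We then take a row $n$ of the array with $k_0\ge K$. All limits below refer to $n\to\infty$ with $K$ and $\varsigma$ fixed.

Give each arc a *window* of times.

- The delay arc receives $[K,k_1)$.
- The arcs of turn $i$ before its working edge receive consecutive intervals that partition $Q_i$. By Lemma 3.3(ii), we can arrange that $|I_{i-1}|$ and these successive lengths each become negligible compared with the next.
- The working edge of turn $i$ receives $W_i$.

On the window of a degenerate working edge, let $z^k$ rest at its lift. On any other window put $z^k=\Gamma(\theta_k)$, starting at $\theta=\varsigma$, with
$$\theta_{k+1}=\theta_k+\hat\lambda_k\sigma_k.$$
Here $\hat\lambda_k=\lambda_k$ on $T$-arcs and $\hat\lambda_k=\mu_k$ on $V$-arcs.

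The speed $\sigma_k$ is a constant multiple of $a_k$ on odd working edges and is constant on all other arcs. The constant is chosen so that the last step of the window reaches the end of the arc. On the delay arc we instead choose the speed so that $s$ increases by exactly $1$ during $I_1$, and this determines the length of that arc. In every window, $\sigma_k$ is nonincreasing.

Put $p^k=\sigma_k\Phi(\theta_k)$ on $T$-arcs and $\tilde p^k=\sigma_k\Phi(\theta_k)$ on $V$-arcs. On nondegenerate odd working edges put
$$\hat w^k=(\sigma_k/a_k)\,\|P_E\Gamma'(\theta_k)\|\,b_j.$$
All values not yet specified are zero. Let $\mathcal N$ consist of the delay windows and the windows $W_i$ with $i$ even. Then (i) holds.

For large $n$, on a nondegenerate odd working edge,
$$\frac{\sigma_k}{a_k}\le\frac{2\|v\|}{(1-\bar\delta)\,a(W_i)}\le\rho2^{-j}.$$
Since $\psi(z^k)=0$ there, (iii) follows.

*Step 4: the numbers $\nu_k$.* There is $\vartheta>0$, independent of $n$, such that each point $\Gamma(\theta)$ of this lap with $\theta\ge\varsigma$ has distance at least $\vartheta$ from all earlier arcs. Indeed, points whose $s$-values differ by at least $1$ are at distance at least $R/2$. Changing the length of the delay only translates the rest of the lap in $s$. For the remaining pairs we may therefore use injectivity and compactness.

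Let $\Gamma$ have window $W$ and maximal speed $\bar\sigma_\Gamma$, and put $\nu_\Gamma=4\bar\sigma_\Gamma/\vartheta$. For $l\in W$ and $k<\min W$,
$$\langle\sigma_l\Phi(\theta_l),z^k\rangle=\langle\sigma_l\Phi(\theta_l),z^k-z^l\rangle\ge-\tfrac12\nu_\Gamma\|z^k-z^l\|^2.\tag{9}$$
Let $X_\Gamma=[0,K)$ for the delay arc and the $V$-arcs, and $X_\Gamma=[0,K)\cup[k_0,\min W)$ for the other arcs. Summing over the arcs of all laps, define
$$\nu_k=\sum_{\Gamma:\ k\in X_\Gamma}\nu_\Gamma.$$
Step 5 shows that these numbers are finite.

We verify (ii) for $k<l$. If $k$ and $l$ lie in one window, the left side of (3) is either zero or $(\sigma_k-\sigma_l)\langle\Gamma'(\theta_k),\Gamma(\theta_l)\rangle\ge0$.

Otherwise its first term is nonnegative by (C1) or (C2). Its second term vanishes if $l$ is a resting time. If $l$ belongs to an arc $\Gamma$ with $k\in X_\Gamma$, it is controlled by (9). Two cases remain, both within a single lap.

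- For $\{p^k\}$, we have $k\in[K,k_0)$. Then $z^k$ lies at least one unit of $s$ before the end of the delay, so $z^k\perp p^l$.
- For $\{\tilde p^k\}$, we have $k\in\mathcal N$, and (C2) applies.

*Step 5: the sums.* Every arc satisfies $\bar\sigma_\Gamma\to0$ and $\bar\sigma_\Gamma|X_\Gamma|\to0$, for the following reasons.

- On the delay arc, $\bar\sigma_\Gamma=O(1/|I_1|)$ and $|X_\Gamma|=K$.
- On a $V$-arc, $\bar\sigma_\Gamma=O(1/\mu(W_i))$ with $i\in J$, and $|X_\Gamma|=K$.
- On a window $W\subset Q_i$, $\bar\sigma_\Gamma=O(1/|W|)$ and $|X_\Gamma|=o(|W|)$.
- On an odd working edge, $\bar\sigma_\Gamma\le\rho a_{k_{i-1}}$ and $|X_\Gamma|=O(|Q_i|)$.

So the contribution $\sum_\Gamma\nu_\Gamma|X_\Gamma|$ of this lap to $\sum\nu_k$ tends to zero.

Next, $\sum_{k\in W}\hat\lambda_k\sigma_k^2\to0$ for every arc. For the delay arc this sum is $O(k_1/|I_1|^2)$, and otherwise it is at most $\bar\sigma_\Gamma$ times the length of $\Gamma$. This controls the second sum in (iv).

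We have $\psi(z^k)=0$ on the delay arc and on odd working edges, and $\psi(z^k)\le\rho R$ elsewhere. The remaining times of the lap have $a$-mass tending to zero. Likewise, its times outside $\mathcal N$ have $\mu$-mass tending to zero. This controls the third and fourth sums.

Finally, on every arc,
$$\lambda_k(p^k-a_k\hat w^k)+\mu_k\tilde p^k=\hat\lambda_k\sigma_k\Gamma'(\theta_k).$$
By Taylor's formula, the arc contributes at most $\varsigma+O\big(\sum_{k\in W}\hat\lambda_k\sigma_k^2\big)$ to the last sum. The term $\varsigma$ accounts for the jump at its start.

For lap $\ell$, choose $\varsigma$ small and then $n$ large so that each of the five contributions is at most $2^{-\ell}\varepsilon$. □

**Theorem 3.6** *Let the parameters be as in Algorithm 3.1, and suppose that $a$ and $\mu$ are nonincreasing and take turns. Let $C=D=H_1=H_2=H$, $A=I$, $g=0$ and $f(x,y)=\psi(y)-\psi(x)$, with $\psi$ as in (7). There are firmly nonexpansive $T$ and $V$ with $0\in S$, and an open ball of starting points, from which $\{x^k\}$ does not converge weakly for any choice of the $w^k$.*

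*Proof* Conditions A and B hold. Also $\mu_k\to0$, because $\mu$ is nonincreasing and $\mu(I_1^n)\to0$ with $I_1^n\ne\emptyset$. Replacing $V$ by $I+c(V-I)$, where $0<c\le1$, has the effect of multiplying $\mu$ by $c$. We may therefore assume $\mu_0\le1$. Put
$$M=2+\Big(1+\sum(9\beta_k^2+2a_k\epsilon_k)\Big)^{1/2},\qquad\Theta=2M+1,$$
and apply Lemma 3.5 with $\varepsilon$ to be chosen.

Let $\xi^k=\nu_kz^k-p^k$. Let $\tilde\xi^k=\nu_kz^k-\tilde p^k$ for $k\in\mathcal N$, and $\tilde\xi^k=0$ otherwise. Lemma 2.2 gives firmly nonexpansive $U,\tilde U$ that vanish at $0$ and satisfy
$$U(z^k+\xi^k)=\xi^k\quad(k\in\mathbb N),\qquad\tilde U(z^k+\tilde\xi^k)=\tilde\xi^k\quad(k\in\mathcal N).$$
Set $T=I-U$ and $V=I-\tilde U$.

Every approximate subgradient of $\psi$ has norm at most $\rho$. Thus $\alpha_k=a_k$, both $a_k\|w^k\|$ and $a_k\|\hat w^k\|$ are at most $\beta_k$, and the algorithm reads
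$$y^k=x^k-a_kw^k,\qquad t^k=x^k-\lambda_k(a_kw^k+Uy^k),\qquad x^{k+1}=t^k-\mu_k\tilde Ut^k.$$
We compare it with
$$\hat t^k=z^k-\lambda_k(a_k\hat w^k+\xi^k),\qquad\hat z^{k+1}=\hat t^k-\mu_k\tilde\xi^k.$$

By Lemma 3.5(iii), $\langle w^k-\hat w^k,x^k-z^k\rangle\ge-\epsilon_k-\psi(z^k)$. Hence $d=x^k-z^k-\lambda_ka_k(w^k-\hat w^k)$ satisfies
$$\|d\|^2\le\|x^k-z^k\|^2+2a_k\big(\epsilon_k+\psi(z^k)\big)+4\beta_k^2.$$
Lemma 2.1 with $y=y^k$ and $y'=z^k+\xi^k$ gives
$$\|t^k-\hat t^k\|^2\le\|d\|^2+(\beta_k+\|\xi^k\|)^2.$$
Apply it again to $\tilde U$, with $d=t^k-\hat t^k$ and $y=t^k$. Take $y'=z^k+\tilde\xi^k$ if $k\in\mathcal N$, and $y'=0$ otherwise. Altogether,
$$\|x^{k+1}-\hat z^{k+1}\|^2\le\|x^k-z^k\|^2+9\beta_k^2+2a_k\epsilon_k+\zeta_k,$$
where
$$\zeta_k=2a_k\psi(z^k)+5\|\xi^k\|^2+3\mu_k\|\tilde\xi^k\|^2+3R^2\mu_k\mathbf 1_{k\notin\mathcal N}.$$

Since $R$ does not depend on $\varepsilon$, Lemma 3.5(iv) lets us arrange that $\sum\zeta_k\le1$ and $\sum\|\hat z^{k+1}-z^{k+1}\|\le1$. By induction,
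$$\|x^k-z^k\|\le\|x^0-z^0\|+\Big(\sum_{l<k}(9\beta_l^2+2a_l\epsilon_l+\zeta_l)\Big)^{1/2}+\sum_{l<k}\|\hat z^{l+1}-z^{l+1}\|.$$
If $\|x^0-z^0\|<1$, the right side is at most $M$. By Lemma 3.5(i), $\langle x^k,e_0\rangle\le M$ infinitely often and $\langle x^k,e_0\rangle\ge M+1$ infinitely often. □

Call a choice of parameters *safe* if Algorithm 3.1 converges weakly to a solution, from every starting point and for all choices of the $w^k$, on every solvable problem (1) that satisfies Conditions A and B and $\limsup\mu_k\|A\|^2<1$. Theorems 3.2 and 3.6 give our main result.

**Theorem 3.7** *Let the parameters be as in Algorithm 3.1, with $a_k=\beta_k/\rho_k$ and $\mu_k$ nonincreasing. They are safe if and only if $(a,\mu)$ does not take turns.*

## 4 Application and examples

All parameters in this section are as in Algorithm 3.1.

**Corollary 4.1** *Suppose that, for some $c>0$, either $\mu_k\ge ca_k$ for all $k$ or $a_k\ge c\mu_k$ for all $k$. Then the parameters are safe, with no monotonicity assumption. This includes the range $\inf\mu_k>0$ of [5].*

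*Proof* In the first case (T1) gives $m_i=0$ for all odd $i$. In the second, (T2) gives $m_i=0$ for all even $i$. Apply Theorem 3.2. □

**Corollary 4.2** *Let $a$ be nonincreasing with $\inf_ka_{2k}/a_k>0$. The parameters are safe for every nonincreasing nonsummable $\mu_k\to0$ if and only if $\liminf ka_k>0$.*

*Proof* Suppose that $\liminf ka_k>0$ and that $(a,\mu)$ takes turns, with an array as in Lemma 3.3. The numbers $a([k,2k))$ are bounded away from zero, while $a(I_2)\to0$. So $|I_2|<k_1$ for large $n$. Since $|I_1|=o(|I_2|)$, we get $k_2\le4k_0$. Hence
$$a(I_1)\le|I_1|a_{k_0}=O(|I_2|a_{k_2})=O(a(I_2))\to0,$$
contrary to $m_1>0$.

Conversely, let $\liminf ka_k=0$. Put $s_0=0$, and choose $s_i>(i-1)^2s_{i-1}$ with
$$i^3s_ia_{s_i}\le1,\qquad a\big([(i-1)^2s_{i-1},s_i)\big)\ge i.$$
Let $\mu_k=1/(is_i)$ on $[(i-1)^2s_{i-1},i^2s_i)$. The part of this interval before $s_i$ has $\mu$-mass at most $1/i$. The rest has $a$-mass at most $1/i$ and $\mu$-mass $i-1/i$. So $(a,\mu)$ takes turns, and Theorem 3.7 applies. □

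The sequences $(k+1)^{-\theta}$ with $\frac12<\theta\le1$ pass this test, as does the choice $\log(k+4)/(8k+16)$ in [5, Example 4.1]. The sequence $1/((k+2)\log(k+2))$ does not.

**Example 4.1** (Nonsmoothness and asymmetry) Take $\rho_k=1$ and $\epsilon_k=0$. Split $\mathbb N$ into consecutive blocks $B_1,B_2,\dots$ with $|B_i|=(i!)^3$, and let $B_0=\emptyset$. On $B_{i-1}\cup B_i$ put
$$c_k=1/|B_i|\quad(i\text{ odd}),\qquad c_k'=i/|B_i|\quad(i\text{ even}).$$
Both sequences are nonincreasing, nonsummable and square summable. On odd blocks, $c(B_i)=1$ and $c'(B_i)\to0$. On even blocks, $c(B_i)\to0$ and $c'(B_i)=i$. Also $c(I^n)\to\infty$ forces $c'(I^n)\to\infty$ for any intervals $I^n$. This has three consequences.

- The pair $(a,\mu)=(c,c')$ takes turns, so weak convergence can fail for the objective (7).
- The same pair gives weak convergence for every smooth problem of the kind in Theorem 3.2(iii).
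- No array for $(a,\mu)=(c',c)$ satisfies both (T2) and (T4), so the interchanged pair is safe.

**Example 4.2** (The constant in Corollary 4.1 cannot decay) Let $1\le\omega_k\to\infty$, arbitrarily slowly. There is an unsafe nonincreasing pair with
$$k^{-3/4}/\omega_k\le a_k,\mu_k\le k^{-3/4}\qquad(k\ge1).$$
To construct it, take the piece of $(c,c')$ on $B_{2n-1}\cup\dots\cup B_{4n}$, whose terms lie in some interval $[\kappa_n,1]$ with $\kappa_n>0$. Divide each term by $M_n=\lceil(2s_n)^{3/4}\rceil$, repeat it $M_n$ times, and place the result starting at time $s_n$. Elsewhere put $a_k=\min\{a_{k-1},k^{-3/4}\}$, with $a_0=1$, and define $\mu_k$ likewise.

Choose $s_n$ so large that both sequences have returned to $k^{-3/4}$ before $s_n$, the piece ends before $2s_n$, and $\omega_k\ge4/\kappa_n$ for $k\ge s_n$. The stated bounds follow. The block masses are unchanged, so the pair takes turns.

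## 5 Conclusion

The operator norm can be removed from the projected subgradient-proximal algorithm by letting the Landweber step vanish, provided that the two step sequences do not take turns. For nonincreasing sequences this condition is also necessary. Failure requires infinitely many Landweber turns of infinite mass, but only a divergent sum of subgradient masses, because a subgradient can be nonzero at a minimizer. In finite dimensions the algorithm converges whether or not the sequences take turns. We have not determined an exact criterion for nonmonotone step-sizes, and we make no claim about the adaptive Algorithm 3.2 of [5].
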